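# One Regression, One Round: A Short Proof of the SCOPE Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

A compound AI system chains several LLM modules, and the model placed in each module affects both cost and quality. The SCOPE algorithm of Huang, Zhang, Jin and Xiao searches for the cheapest assignment that meets a quality threshold. Its main theorem states that, with high probability, the output is feasible and has small simple regret. We give a short, self-contained proof. It treats all per-query Gaussian processes as one ridge regression, and obtains the regret bound from a single round of the algorithm. The resulting bound is smaller than the original by a factor of at least $\sqrt{2Q}$, where $Q$ is the number of queries, and holds under a weaker condition. We also show that the information gain must allow repeated configurations, as the original proof implicitly does, since the theorem is false otherwise.

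## 1 Introduction

Choosing an LLM for each module of a compound AI system is a constrained optimization problem with noisy and expensive evaluations. Huang et al. [6] address it with SCOPE, which works in rounds. Each round selects a candidate, tests it on queries in order of decreasing uncertainty, and may abandon it early. Their main result [6, Theorem 4.2] guarantees both feasibility and a simple-regret bound.

The original proof has two sources of complexity. It analyzes each query separately and then aggregates the results. It also divides the rounds into those that certify their candidate as feasible and those that do not, and estimates the size of each class.

Both can be avoided. The mean and variance used by SCOPE are exactly those of one ridge regression, so one determinant controls both the estimation error and the progress of the search. Moreover, cost and quality share the same variance. Hence, once the optimum is eligible for selection, the round with the least uncertain candidate both certifies that candidate and shows that it is nearly optimal.

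The contributions of this note are as follows:

- We prove the guarantee of [6] for the unchanged algorithm, using no probabilistic tool beyond Ville's inequality (Section 4 and Appendix A).
- We obtain from the same argument a bound that is sharper by a factor of at least $\sqrt{2Q}$ (Section 4.2).
- We show that the information gain in [6] must be read over sequences rather than sets (Appendix B).

## 2 Preliminaries

### 2.1 Problem Formulation

**Compound AI system.** Let $\Theta$ be the finite set of configurations, that is, assignments of models to modules. Let $\mathcal Q$ be a set of $Q$ queries. Running $\theta\in\Theta$ on $q\in\mathcal Q$ has expected cost $\ell_c(\theta,q)$, and its expected quality falls below a given threshold by $\ell_g(\theta,q)$. Write
$$c(\theta)=\frac1Q\sum_{q}\ell_c(\theta,q),\qquad g(\theta)=\frac1Q\sum_q\ell_g(\theta,q).$$
Call $\theta$ *feasible* if $g(\theta)\le0$. A feasible reference configuration $\theta_0$ is given.

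**Problem 1** ([6]). Find a feasible configuration $\theta^\star$ of minimum cost $c(\theta^\star)$.

**Notations.** At time $t$, the algorithm chooses $(\theta_t,q_t)$ and receives $y_{\zeta,t}=\ell_\zeta(\theta_t,q_t)+\eta_{\zeta,t}$ for both $\zeta\in\{c,g\}$. The history through time $t$ generates the $\sigma$-algebra $\mathcal F_t$. For a positive definite matrix $M$, we write $\|x\|_M^2=x^\top Mx$.

### 2.2 Existing Analysis

The only earlier proof we know is that of [6, Appendix C].

**Confidence bounds.** That proof quotes a kernelized self-normalized inequality [2] for each query. It combines the resulting intervals through a union bound and a further use of Cauchy–Schwarz.

**Simple regret.** It next bounds the sum of variances over all times, tracking visited and unvisited queries inside each round. This sum is used twice: to bound the number of uncertified rounds, and to average the regret over the certified ones. Finally, the number of rounds is converted into a number of observations.

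**Limitations.** The count of uncertified rounds puts an extra term in the denominator of the bound, and the conversion loses a factor $Q$ in the sample size. The proof below needs neither step, nor the aggregation of per-query intervals.

## 3 SCOPE

This section restates the algorithm of [6].

### 3.1 Main Procedure

The inputs include a budget $\Lambda>0$, a failure probability $\delta\in(0,1)$ and an exponent $\alpha\in(0,1/2)$. A calibration routine first makes $t_0$ observations; its details do not affect the guarantee. SCOPE then sets $t=t_0$, $\theta_{\rm out}=\theta_0$ and $U_{\rm out}=U_{c,t_0}(\theta_0)$. Using the quantities of Section 3.2, round $i=1,2,\dots$ proceeds as follows.

1. **Select.** Call a configuration *eligible* if its bound $L_{g,t}$ is at most $-i^{-\alpha}$. Choose an eligible candidate $\theta$ minimizing $L_{c,t}$.
2. **Sort.** Order the queries by decreasing $\hat\sigma_{q,t}(\theta)$.
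3. For each $q$ in this order, increase $t$ by one, observe $(\theta,q)$, and perform three tests in turn.
   - **Update.** If $\min\{U_{g,t}(\theta),U_{g,t-1}(\theta)\}\le0$ and $U_{c,t}(\theta)\le U_{\rm out}$, set $\theta_{\rm out}=\theta$ and $U_{\rm out}=U_{c,t}(\theta)$.
   - **Stop.** If $\sum_{j\le t}y_{c,j}>\Lambda$, return $\theta_{\rm out}$ and $\tau=t$.
   - **Prune.** If $L_{g,t}(\theta)>0$ or $L_{c,t}(\theta)>U_{\rm out}$, end the round.

The case in which nothing is eligible is left unspecified in [6]. Our proof allows any candidate in that case.

### 3.2 Confidence Bounds

Fix a positive definite kernel $k$ on $\Theta$ with $k(\theta,\theta)=1$, and constants $B_\zeta>0$ and $R_\zeta\ge0$. SCOPE takes $\lambda=\max\{R_c^2,R_g^2,10^{-9}\}$, although the proof works for every $\lambda>0$.

For a query $q$, list the configurations observed on $q$ up to time $t$. Let $K$ be their kernel matrix, $\mathbf k(\theta)$ their vector of kernel values with $\theta$, and $\mathbf y_\zeta$ their observations. Define
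$$\hat\mu_{\zeta,q,t}(\theta)=\mathbf k(\theta)^\top(K+\lambda I)^{-1}\mathbf y_\zeta,\qquad
\hat\sigma_{q,t}^2(\theta)=1-\mathbf k(\theta)^\top(K+\lambda I)^{-1}\mathbf k(\theta),$$
with values $0$ and $1$ when the list is empty. Put
$$\bar\mu_{\zeta,t}=\frac1Q\sum_q\hat\mu_{\zeta,q,t},\qquad \bar\sigma_t^2=\frac1{Q^2}\sum_q\hat\sigma_{q,t}^2.$$
The lower and upper bounds are $L_{\zeta,t}=\bar\mu_{\zeta,t}-\beta_{\zeta,t}\bar\sigma_t$ and $U_{\zeta,t}=\bar\mu_{\zeta,t}+\beta_{\zeta,t}\bar\sigma_t$, where
$$\beta_{\zeta,t}=\sqrt Q\left(B_\zeta+\frac{R_\zeta}{\sqrt\lambda}\sqrt{2\Big(\gamma(J_{\max,t})+\log\frac{2Q}{\delta}\Big)}\right).$$
Here $J_{\max,t}\le t$ is the largest number of observations of any one query up to time $t$. The *maximum information gain* is
$$\gamma(J)=\max_A\ \tfrac12\log\det(I+\lambda^{-1}K_A),\tag{1}$$
where $A$ ranges over sequences of at most $J$ configurations and $K_A$ is the kernel matrix of $A$. Both $\gamma$ and $\beta_{\zeta,t}$ are nondecreasing.

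**Repeated configurations.** In [6], the maximum in (1) is written over subsets of $\Theta$. The proof there applies it to the list of configurations observed on a query, which can contain repeats, so (1) is the definition that proof uses. Appendix B shows that the theorem fails if repeats are excluded.

## 4 Theoretical Analysis

### 4.1 Assumptions

The assumptions are those of [6]. As there, probabilities refer to the observations. We therefore fix the calibration shuffle and all tie-breaking rules in advance, which makes $(\theta_t,q_t)$ measurable with respect to $\mathcal F_{t-1}$.

**Assumption 1** (Sub-Gaussian noise). For all $\zeta$, $t$ and $a\in\mathbb R$, we have $\mathbb E[e^{a\eta_{\zeta,t}}\mid\mathcal F_{t-1}]\le e^{a^2R_\zeta^2/2}$.

**Assumption 2** (Boundedness in RKHS). For all $\zeta$ and $q$, the function $\ell_\zeta(\cdot,q)$ has norm at most $B_\zeta$ in the reproducing kernel Hilbert space $\mathcal H_k$.

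### 4.2 Guarantees

Let $\mathcal E$ be the event that $L_{\zeta,t}(\theta)\le\zeta(\theta)\le U_{\zeta,t}(\theta)$ for both $\zeta$, all $\theta$ and all times $t$ of the run. The proofs of the following two theorems are in Appendix A.

**Theorem 1** (also [6, Theorem 4.1]). *Under Assumptions 1–2, $\Pr[\mathcal E]\ge1-\delta$.*

Write $n=\tau-t_0$ and $\mathrm{SR}(\tau)=c(\theta_{\rm out})-c(\theta^\star)$. When $g(\theta^\star)<0$, the constants of [6] are
$$\mathsf A=8\beta_{c,\tau}\sqrt{Q(\lambda+1)\gamma(\tau)},\qquad
\mathsf B=16Q(\lambda+1)\beta_{g,\tau}^2\gamma(\tau),\qquad
\mathsf C=Q\big\lceil(-g(\theta^\star))^{-1/\alpha}\big\rceil.$$

**Theorem 2.** *On $\mathcal E$, the output of SCOPE is feasible. If in addition $g(\theta^\star)<0$ and*
$$n-\mathsf C>\frac{\mathsf B}{2Q}\,n^{2\alpha},\tag{2}$$
*then*
$$\mathrm{SR}(\tau)\le\frac{\mathsf A}{\sqrt{2Q\,(n-\mathsf C)}}.\tag{3}$$

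The main theorem of Huang et al. follows at once.

**Corollary 1** ([6, Theorem 4.2]). *Fix $\Lambda>0$, $\delta\in(0,1)$ and $\alpha\in(0,1/2)$, and suppose Assumptions 1–2 hold. With probability at least $1-\delta$, the output of SCOPE is feasible and satisfies*
$$\mathrm{SR}(\tau)\le\frac{\mathsf A}{\sqrt{n-\mathsf Bn^{2\alpha}-\mathsf C}}$$
*whenever $g(\theta^\star)<0$ and $n-\mathsf Bn^{2\alpha}-\mathsf C>0$.*

Indeed, the last condition implies (2), and $2Q(n-\mathsf C)\ge n-\mathsf Bn^{2\alpha}-\mathsf C$.

Each $K_A$ in (1) has rank at most $|\Theta|$ and trace at most $J$, so $\gamma(J)\le\frac{|\Theta|}2\log(1+J/\lambda)$. For a fixed instance and fixed $\delta$, the bound is therefore $O(\log\tau/\sqrt\tau)$. The $O(1/\sqrt\tau)$ remark and the budget corollary that follow the theorem in [6] treat $\gamma$ as bounded. We make no claim about those two statements.

## 5 Additional Related Work

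**Linear and kernel bandits.** The Gaussian mixture in Appendix A.2 is the method of de la Peña et al. [4], in the form used by Abbasi-Yadkori et al. [1]. The determinant telescoping in Lemma 1 is the usual elliptical potential argument [3, 10]. We include both arguments in full and claim neither as new.

**Optimization over contexts.** Joint models of actions and contexts appear in [9], independent tasks are encoded in one kernel in [5], and averaged features appear in [8]. The closest analysis outside [6] is the simulator setting of Kirschner et al. [7]. Their algorithm observes the single most uncertain context and reports an iterate by its pessimistic bound. Lemma 1 extends the comparison between largest and average uncertainty to a sorted prefix of any length.

**Constrained optimization.** Selection by lower bounds on both objective and constraint is used in CONFIG [12]. The shrinking margin and the update rule belong to [6], as do the feasibility argument and the comparison of two cost intervals used below. Passing to an iterate of least variance is also a familiar device. What we add is the way these pieces are combined: one regression, a variance sum weighted by round length, and one round serving both cost and feasibility.

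## 6 Conclusion

The guarantee of SCOPE follows from one confidence ellipsoid and the examination of one round. The argument does not depend on how calibration, pruning or stopping are decided. It remains open here whether the dependence on $Q$ in (3) is tight for SCOPE.

## A Proofs

### A.1 Preliminaries of Proofs

**One regression.** Since $\Theta$ is finite, we may identify $\mathcal H_k$ with $\mathbb R^d$. Let $\phi(\theta)$ be the unit vector representing $k(\theta,\cdot)$. Let $x(\theta,q)\in\mathbb R^{Qd}$ contain $\phi(\theta)$ in block $q$ and zeros elsewhere, and put
$$x_t=x(\theta_t,q_t),\qquad \bar x(\theta)=\frac1Q\sum_qx(\theta,q),\qquad V_t=I+\frac1\lambda\sum_{j\le t}x_jx_j^\top.$$
Stack the functions $\ell_\zeta(\cdot,q)$ into one vector $w_\zeta$. Then $\ell_\zeta(\theta,q)=w_\zeta^\top x(\theta,q)$ and $\zeta(\theta)=w_\zeta^\top\bar x(\theta)$. Assumption 2 gives $\|w_\zeta\|\le\sqrt QB_\zeta$.

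The matrix $V_t$ is block diagonal. Its block $q$ is $W=I+\lambda^{-1}\Phi\Phi^\top$, where the columns of $\Phi$ are the features observed on $q$. In Section 3.2 we have $K=\Phi^\top\Phi$ and $\mathbf k(\theta)=\Phi^\top\phi(\theta)$. The identity $\Phi(K+\lambda I)^{-1}=\lambda^{-1}W^{-1}\Phi$ thus gives
$$\hat\mu_{\zeta,q,t}(\theta)=\lambda^{-1}\phi(\theta)^\top W^{-1}\Phi\mathbf y_\zeta,\qquad \hat\sigma^2_{q,t}(\theta)=\phi(\theta)^\top W^{-1}\phi(\theta).$$
Also $\det W=\det(I+\lambda^{-1}K)\le e^{2\gamma(J_{\max,t})}$. Collecting the blocks,
$$\bar\mu_{\zeta,t}(\theta)=\frac1\lambda\bar x(\theta)^\top V_t^{-1}\sum_{j\le t}y_{\zeta,j}x_j,\qquad
\bar\sigma_t(\theta)=\|\bar x(\theta)\|_{V_t^{-1}},\qquad
\log\det V_t\le2Q\gamma(J_{\max,t}).\tag{4}$$
In particular, $\bar\sigma_t(\theta)$ is nonincreasing in $t$.

**Ville's inequality** [11]. A nonnegative supermartingale starting at $1$ ever reaches a level $a>0$ with probability at most $1/a$.

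### A.2 Proof of Theorem 1

Fix $\zeta$ and drop it from the subscripts. Let $z_t=(R\sqrt\lambda)^{-1}\sum_{j\le t}\eta_jx_j$. If $R=0$, the noise vanishes almost surely and we take $z_t=0$. Substituting $y_j=w^\top x_j+\eta_j$ in (4) gives
$$\bar\mu_t(\theta)-\zeta(\theta)=\bar x(\theta)^\top V_t^{-1}\Big(\frac R{\sqrt\lambda}z_t-w\Big).$$
By Cauchy–Schwarz and $V_t\succeq I$,
$$|\bar\mu_t(\theta)-\zeta(\theta)|\le\Big(\sqrt QB+\frac R{\sqrt\lambda}\|z_t\|_{V_t^{-1}}\Big)\bar\sigma_t(\theta).\tag{5}$$

For each fixed $u\in\mathbb R^{Qd}$, the process $\exp\big(u^\top z_t-\frac12u^\top(V_t-I)u\big)$, stopped at $\tau$, is a supermartingale starting at $1$. For $R>0$, this is Assumption 1 with $a=u^\top x_t/(R\sqrt\lambda)$; for $R=0$, the process is nonincreasing. By Tonelli's theorem, its average over $u\sim\mathcal N(0,I)$ is also a supermartingale. Completing the square shows that this average is
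$$(\det V_t)^{-1/2}\exp\big(\tfrac12\|z_t\|^2_{V_t^{-1}}\big).$$
By Ville's inequality and (4), with probability at least $1-\delta/2$, for all $t$,
$$\|z_t\|_{V_t^{-1}}^2\le\log\det V_t+2\log\frac2\delta\le2Q\Big(\gamma(J_{\max,t})+\log\frac{2Q}\delta\Big).$$
The coefficient in (5) is then at most $\beta_t$. A union bound over $\zeta\in\{c,g\}$ finishes the proof. ∎

### A.3 Proof of Theorem 2

We work on $\mathcal E$ throughout.

**Feasibility.** The initial $\theta_{\rm out}=\theta_0$ is feasible. Every replacement has a nonpositive upper bound on $g$, so it is feasible too. Note also that $c(\theta_{\rm out})\le U_{\rm out}$ at all times, and that $U_{\rm out}$ never increases.

**Choosing one round.** Let $m_i\in\{1,\dots,Q\}$ be the number of observations in round $i$. Let $\rho_i$ be the value of $\bar\sigma$ at its candidate when the round starts. We prove the following lemma at the end of this subsection.

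**Lemma 1.** $\sum_im_i\rho_i^2\le2(\lambda+1)\gamma(\tau)$.

Suppose that $g(\theta^\star)<0$ and that (2) holds. Call round $i$ *late* if $i\ge(-g(\theta^\star))^{-1/\alpha}$. In a late round $\theta^\star$ is eligible, since $L_{g,t}(\theta^\star)\le g(\theta^\star)\le-i^{-\alpha}$. The other rounds contain at most $\mathsf C$ observations, so the late rounds contain at least $n-\mathsf C>0$.

Choose a late round $i$ with the smallest $\rho_i$. Let $\theta$ be its candidate and $t$ its starting time, so that its first observation is at time $t+1\le\tau$. Lemma 1 gives
$$\rho_i^2\le\frac{2(\lambda+1)\gamma(\tau)}{n-\mathsf C}.\tag{6}$$

**Its candidate is certified.** By (6) and (2),
$$(2\beta_{g,\tau}\rho_i)^2\le\frac{\mathsf B}{2Q(n-\mathsf C)}<n^{-2\alpha}.$$
Since $\theta$ is eligible and $i\le n$,
$$U_{g,t}(\theta)\le L_{g,t}(\theta)+2\beta_{g,\tau}\rho_i<-i^{-\alpha}+n^{-\alpha}\le0.$$
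The feasibility test in Update therefore passes at time $t+1$, before Stop or Prune is reached. Whether or not the cost test passes, $U_{\rm out}\le U_{c,t+1}(\theta)$ from then on.

**Its candidate is nearly optimal.** The cost intervals of $\theta$ at times $t$ and $t+1$ both contain $c(\theta)$, and each has length at most $2\beta_{c,\tau}\rho_i$. Select also gives $L_{c,t}(\theta)\le L_{c,t}(\theta^\star)\le c(\theta^\star)$. Hence
$$c(\theta_{\rm out})\le U_{c,t+1}(\theta)\le L_{c,t}(\theta)+4\beta_{c,\tau}\rho_i\le c(\theta^\star)+4\beta_{c,\tau}\rho_i.$$
Substituting (6) gives (3). ∎

*Proof of Lemma 1.* Let $v_t=\hat\sigma^2_{q_t,t-1}(\theta_t)=x_t^\top V_{t-1}^{-1}x_t\in[0,1]$.

Observing one query does not change the variance of another. The values $v_t$ in round $i$ are therefore the $m_i$ largest of its candidate's $Q$ query variances at the start of the round. Those $Q$ variances have mean $Q\rho_i^2$, so the $m_i$ largest sum to at least $m_iQ\rho_i^2$.

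The rank-one determinant formula gives $\det V_t=(1+v_t/\lambda)\det V_{t-1}$. Moreover, $\log(1+v/\lambda)\ge v/(\lambda+v)\ge v/(\lambda+1)$ for $v\in[0,1]$. Using (4),
$$Q\sum_im_i\rho_i^2\le\sum_{t\le\tau}v_t\le(\lambda+1)\log\det V_\tau\le2Q(\lambda+1)\gamma(\tau).\qquad∎$$

## B Necessity of Repetitions

This appendix justifies definition (1). It is not used in Appendix A.

**Theorem 3.** *Suppose the maximum in (1) is restricted to distinct configurations. Then there are an instance satisfying Assumptions 1–2 and a budget for which SCOPE, run with $\delta=1/4$, returns an infeasible configuration with probability greater than $1/3$.*

*Proof.* Take one module, one query, $\Theta=\{\theta_0,\theta_1\}$ and $k(\theta,\theta')=\mathbf 1\{\theta=\theta'\}$. The costs $c(\theta_0)=2$ and $c(\theta_1)=1$ are observed exactly. The quality threshold is $1/2$. Configuration $\theta_0$ always has quality $1$, while $\theta_1$ has independent Bernoulli$(p)$ qualities.

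Set $\alpha=1/3$, $R_c=0$, $R_g=1$, $B_c=3$ and $B_g=9$. Both assumptions hold for every $p$, and $\lambda=1$.

Here the calibration routine of [6] observes each configuration once. Afterwards the restricted information gain equals $\log2$, so $\beta_c=3$ and $\beta_g=b$ for a constant $b>9$. A configuration whose $r$ observations of $\zeta$ sum to $Y$ has the bounds
$$\frac Y{r+1}\pm\frac{\beta_\zeta}{\sqrt{r+1}}.$$
The cost intervals are thus always valid. Also, $\theta_0$ is eligible in every round $i$. Indeed, it has between $1$ and $i$ observations at that point, so
$$L_g(\theta_0)\le-\frac14-\frac9{\sqrt{i+1}}\le-i^{-1/3}.$$
The last inequality follows from the first term when $i\ge64$ and from the second when $i<64$.

First take $p=1/2$ and an unlimited budget. Draw the constraint observations of $\theta_1$ in advance, and let $Y_r$ be the sum of the first $r$. This is a symmetric random walk with steps $\pm1/2$. Define
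$$T=\min\{r:|Y_r|\ge b\sqrt{r+1}\}.$$
The law of the iterated logarithm gives $\limsup_r|Y_r|/\sqrt r=\infty$ almost surely, so $T$ is finite. By symmetry, $\Pr[Y_T<0]=1/2$. Since $|Y_r|\le r/2$, we also have $T>8$.

While $\theta_1$ has fewer than $T$ observations, $L_g(\theta_1)<0<U_g(\theta_1)$. It must eventually receive $T$ observations. Otherwise its bounds would freeze and it would be eligible in all sufficiently late rounds. Yet $\theta_0$ would be selected forever, with $L_c(\theta_0)\to2>L_c(\theta_1)$, contradicting Select.

Before the $T$-th observation, $\theta_1$ is never certified, so $U_{\rm out}\ge2$. If $Y_T<0$, that observation gives $U_g(\theta_1)\le0$ and $U_c(\theta_1)<1+3/\sqrt{T+1}<2$. Then $\theta_{\rm out}$ becomes $\theta_1$ and never changes back, because $U_c(\theta_0)\ge2$.

Consequently, for some finite $H$, the event $U_{\rm out}<2$ at time $H$ has probability greater than $1/3$. This probability is a polynomial in $p$, so it still exceeds $1/3$ for some $p<1/2$, where $\theta_1$ is infeasible. With budget $\Lambda=2H$, the run lasts more than $H$ steps and returns $\theta_1$ on that event. ∎
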